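# The Optimal Learning Curve of String Extension Learners on Random Paradigms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a string extension learner can fill in a random morphological paradigm. There are $n$ stems and $n$ suffixes, assigned uniformly at random to a fixed even number of inflection classes. The string extension function is arbitrary, except that it gives each word at most $s$ features and can express every two-class paradigm. As $s\to\infty$ with $\log s=o(n)$, the best recall attainable from a random sample of expected size $2\lambda n^2/\log_2 s$ tends to $\theta(\lambda)^2$, where $\theta$ is the giant component function of random graphs. In particular, it tends to zero when $\lambda\le 1$, whereas learners that reason by analogy begin to generalize after about $n$ examples. This proves a quantitative form of a conjecture of Heinz (2010). Lower bounds are also given for samples chosen by a teacher.

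## 1 Introduction

Speakers produce inflected forms they have never heard. Someone who knows Latin *porta*, *portam* and *puella* can supply *puellam*. Ackerman et al. (2009) call this the paradigm cell filling problem. This paper asks how well string extension learners can solve it.

A string extension learner (Heinz, 2010) maps each word to a finite set of features, collects the features it observes, and accepts the words that have no others. Heinz shows that many subregular classes can be learned in this way. In a footnote, he conjectures that morphology and syntax generally resist the method, since their patterns seem to rest on several data points taken together. He also leaves open how the method relates to hyperplane learning (Clark et al., 2006) and function-distinguishable learning (Fernau, 2003).

For a finite paradigm the obstacle cannot be identification in the limit, which memorization achieves. The question is how much generalization a given number of features can buy. This paper answers it asymptotically exactly for uniformly random paradigms with a fixed even number of classes, sampled at random. A simple function cuts the table of forms into tiles and applies analogy within each tile. Among functions that express all two-class paradigms, none with the same bound on features per word does asymptotically better. No computability or locality assumption is needed.

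One consequence is a threshold. With polynomially many features per word, such a function needs on the order of $n^2/\log n$ random examples to recover any fixed fraction of the language. Reversible learners (Angluin, 1982), substitutability learners (Clark and Eyraud, 2007) and hyperplane learners need only on the order of $n$.

The closest earlier work replaces finite sets by lattices (Kasprzik and Kötzing, 2010; Heinz et al., 2012), and thereby covers the reversible languages. The present results show that this extension can save a great deal of data, even on finite classes. Kuriyama (2026) describes minimum characteristic samples for a particular distributional learner by spanning trees of bipartite graphs. In Boolean terms, the problem here is one-sided approximation of connectivity by a monotone CNF; Blais et al. (2014) study depth-two approximators of monotone functions in general. To our knowledge, no trade-off between features and examples on paradigms has been established before.

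§2 fixes notation. §3 defines paradigms and the tiling function. §4 proves that tiling is optimal. §5 treats samples chosen by a teacher, for paradigms and for reversible languages over two letters. §6 concludes.

## 2 Preliminaries

This section recalls string extension learning and four facts from probability.

A *string extension function* $f$ maps each string in $\Sigma^*$ to a finite set of *features*. For a set of strings $S$, let $f(S)=\bigcup_{w\in S}f(w)$. A finite set $G$ of features generates $L_f(G)=\{w:f(w)\subseteq G\}$, and $\mathcal L_f$ is the class of these languages. Having seen the finite set $S$, the learner conjectures
$$\langle S\rangle=L_f(f(S)).$$
This is the least member of $\mathcal L_f$ containing $S$ (Heinz, 2010, Theorem 3). A *characteristic sample* for $L$ is a finite $S$ with $\langle S\rangle=L$.

Logarithms written $\log$ are to base 2. A *$p$-random* subset contains each element independently with probability $p$. Let $\theta(\lambda)$ be the largest solution in $[0,1]$ of $\theta=1-e^{-\lambda\theta}$. It is continuous in $\lambda$, and positive iff $\lambda>1$.

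The first three facts concern finitely many independent bits, each equal to 1 with probability $p$. A bit is *pivotal* for an event if changing it changes whether the event occurs.

- **(F1)** For a real function $g$ of the bits, $\frac{d}{dp}\mathbb Eg$ is the sum, over the bits, of the expected change in $g$ when that bit goes from 0 to 1 (Russo, 1981).
- **(F2)** An event of probability $g$ satisfies $g(1-g)\le p\sum_e\Pr(e\text{ is pivotal})$ (Efron and Stein, 1981).
- **(F3)** The probability that two increasing events are witnessed by disjoint sets of 1-bits is at most the product of their probabilities (van den Berg and Kesten, 1985).
- **(F4)** Consider a random bipartite graph with $(1+o(1))m$ vertices per side and edge probability $(\lambda+o(1))/m$. As $m\to\infty$, the fraction of each side in the largest component tends in probability to $\theta(\lambda)$ (Bollobás et al., 2007).

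## 3 Paradigms and Features

Let $\Sigma$ be the disjoint union of a set $X$ of $n$ *stems* and a set $Y$ of $n$ *suffixes*. A *cell* is a string $xy$ with $x\in X$ and $y\in Y$. A set of cells is also regarded as a bipartite graph.

**Definition 1** For $\kappa:\Sigma\to\{1,\dots,k\}$, the *$k$-class paradigm* of $\kappa$ is
$$P_\kappa=\{xy:\kappa(x)=\kappa(y)\}.$$
The *width* of $f$ is the maximum of $|f(w)|$ over all cells $w$.

The same languages describe agreement between two words, such as a noun and an adjective. A function computable in time polynomial in $n$ has polynomial width.

**Definition 2** Choose a cell $w$ and a map $\kappa:\Sigma\to\{1,\dots,k\}$ uniformly and independently. Let $S$ be a $p$-random subset of $P_\kappa$. The *recall* of $f$ is
$$\mathrm{rec}_k(f,p)=\Pr(w\in\langle S\rangle\mid w\in P_\kappa).$$
The *overgeneration rate* of $f$ is always measured with two classes:
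$$\eta(f)=\Pr(w\in\langle P_\kappa\rangle\mid w\notin P_\kappa)\qquad(k=2).$$

If $\mathcal L_f$ contains every two-class paradigm, then $\eta(f)=0$. The sample $S$ has expected size $pn^2/k$.

**Remark 1** Analogy infers $xy$ from $xy'$, $x'y'$ and $x'y$. Applied repeatedly, it yields the cells whose stem and suffix are connected in $S$. The zero-reversible and substitutability learners make these inferences. So does hyperplane learning with the Parikh map, because the letter counts satisfy $xy=xy'-x'y'+x'y$. By (F4), analogy attains recall at least $\theta(\lambda)^2-o(1)$ from a sample of expected size $\lambda n$, for fixed $k$.

A string extension function can imitate analogy on a small part of the table.

**Definition 3** Divide each of $X$ and $Y$ into groups of size $m$, with at most one smaller group. A *tile* is the union of a group of stems and a group of suffixes. The *tiling function* maps the cell $xy$ to the set of pairs $(T,c)$ such that $T$ is the tile containing $x$ and $y$, and $c:T\to\{0,1\}$ satisfies $c(x)\ne c(y)$. It maps all other strings to $\{\bot\}$.

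Its width is at most $2^{2m-1}$. A cell $xy$ lies in $\langle S\rangle$ iff $S$ crosses every cut of the tile that separates $x$ from $y$. Equivalently, $S$ connects $x$ and $y$ within their tile. Hence $\langle P_\kappa\rangle=P_\kappa$ for every $\kappa$. Table 1 gives an example.

| Step | Word observed | Language conjectured |
|---|---|---|
| 0 | port-a | port-a |
| 1 | puell-a | port-a, puell-a |
| 2 | serv-us | port-a, puell-a, serv-us |
| 3 | port-am | port-a, puell-a, serv-us, port-am, **puell-am** |

Table 1: The tiling learner on a single tile. The form in bold is inferred.

**Theorem 1** *Fix $k\ge1$ and $\lambda>0$. Let $s\to\infty$ with $\log s=o(n)$, and put $p=2k\lambda/\log s$. The tiling function $f$ with $m=\lfloor(1+\log s)/2\rfloor$ has width at most $s$, its class contains every paradigm, and*
$$\mathrm{rec}_k(f,p)\ge\theta(\lambda)^2-o(1).$$

**Proof:** Only the recall remains to be checked, and we may assume $\lambda>1$. With probability $1-o(1)$, the tile of $w$ has full size and contains $(1+o(1))m/k$ stems and $(1+o(1))m/k$ suffixes of the class of $w$. Since $pm/k\to\lambda$, (F4) applies to the sample on these morphemes. Its distribution is invariant under separate permutations of the two sides. So both ends of $w$ lie in its largest component with probability $\theta(\lambda)^2+o(1)$. □

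## 4 The Optimal Learning Curve

Tiling looks wasteful. The features of one word could involve every morpheme in the language, yet tiling consults only about $\log s$ of them. This section shows that nothing is lost asymptotically.

**Theorem 2** *Fix an even $k\ge2$ and $\lambda>0$, and put $p=2k\lambda/\log s$. Every string extension function $f$ of width at most $s$ satisfies*
$$\mathrm{rec}_k(f,p)\le\theta(\lambda)^2+2\eta(f)+o(1)$$
*as $s\to\infty$, uniformly in $n$ and $f$.*

**Corollary 1** *For such $k$, $\lambda$ and $p$, let $s\to\infty$ with $\log s=o(n)$. Among functions of width at most $s$ whose class contains every two-class paradigm, the best recall tends to $\theta(\lambda)^2$.*

The plan is to find, for an arbitrary $f$, a set of at most about $\log s$ morphemes that plays the role of a tile. This set is called a core. We show that a cell is almost always rejected if the sample connects its stem or its suffix to only a few members of the core.

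Put $r=\log s$, and fix integers $D\ge2$, $J\ge1$ and $K\ge1$, to be chosen at the end. Asymptotic notation refers to $r\to\infty$ and may depend on $k,\lambda,D,J,K$ only. Fix a cell $w=xy$, condition on $\kappa(x)=\kappa(y)$, and let $V=\Sigma\setminus\{x,y\}$.

### 4.1 Features as graphs

Identify each feature of $w$ with the graph $C$ formed by the cells that have it. This graph contains the edge $xy$, and its vertices are the endpoints of its edges. Then $w\in\langle S\rangle$ iff $S$ shares an edge with every such $C$.

A *colouring* is a map $\tau:V\to\{0,1\}$, always extended by $\tau(x)=0$ and $\tau(y)=1$. It *fits* $C$ if no edge of $C$ is monochromatic. Let $\eta_w$ be the probability that a uniform colouring fits no feature of $w$. The average of $\eta_w$ over all cells is $\eta(f)$.

The *rank* of $C$ is its number of vertices minus its number of components. By considering a spanning forest containing $xy$, we get
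$$\Pr(\tau\text{ fits }C)\le2^{1-\operatorname{rank}C}.\tag{1}$$

Let $\mathcal F$ consist of the features of $w$ with rank at most $r+\sqrt r$. For large $r$, each has at most $3r$ vertices. By (1), a uniform colouring fits no member of $\mathcal F$ with probability at most $\eta_w+2^{1-\sqrt r}$.

Say that a set of cells *covers* if it shares an edge with every member of $\mathcal F$. If $w\in\langle S\rangle$, then $S$ covers. It therefore suffices to bound the probability of covering.

### 4.2 Silent morphemes

The first lemma allows all evidence about a few morphemes to be withheld, in exchange for a slightly larger sample. Its proof follows the method of Aizenman and Grimmett (1991).

Take a $t$-random subset of $P_\kappa$. Declare a $\delta$-random subset of $V$ *silent*, and delete all edges at silent vertices. Let $\pi(t,\delta)$ be the probability that the remaining edges cover.

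**Lemma 1** *There is $p'=(1+o(1))p$, depending only on $k,\lambda,r$, such that $\pi(p,0)\le\pi(p',\delta)$ for all $\delta\le2/\sqrt r$.*

**Proof:** Let $p\le t\le2p$ and $\delta\le1/2$. Fix $v\in V$, and condition on everything except the silence of $v$ and the sample edges at $v$.

Suppose the sample fails to cover when $v$ is silent. Then some $C\in\mathcal F$ has no remaining sample edge away from $v$. Let $g$ be the conditional probability of covering when $v$ is not silent. Since $v$ has degree at most $3r$ in $C$, we have $1-g\ge(1-t)^{3r}$. By (F2),
$$g\le(1-t)^{-3r}\,t\sum_{e\ni v}\Pr(e\text{ is pivotal}\mid\text{the conditioning, }v\text{ not silent}).$$

Now average and sum over $v$. Each edge has two ends, and each vertex is silent with probability at most $1/2$. So (F1) gives
$$-\frac{\partial\pi}{\partial\delta}\le M\,t\,\frac{\partial\pi}{\partial t},\qquad M=4(1-2p)^{-3r}=O(1).$$
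Hence $\pi(pe^{M\delta},\delta)$ is nondecreasing for $0\le\delta\le2/\sqrt r$. Take $p'=pe^{2M/\sqrt r}$, and note that $\pi$ is nonincreasing in its second argument. □

### 4.3 Cores

The *body* of $C\in\mathcal F$ consists of the vertices of $V$ that lie in the component of $xy$ or in a component with at least $D$ vertices. Comparing each component with its rank shows that the body has size at most
$$(r+\sqrt r)\,\frac D{D-1}\le3r.\tag{2}$$
A vertex of $V$ outside the body has degree less than $D$ in $C$.

A *partial colouring* is a map $\rho:V\to\{0,1,*\}$. A colouring *extends* $\rho$ if it agrees with $\rho$ wherever $\rho$ is not $*$. For $Z\subseteq V$, let $\rho^Z$ be $\rho$ with 0 and 1 exchanged on $Z$. Write $\rho^u$ for $\rho^{\{u\}}$.

**Definition 4** Fix an integer $b\ge0$. A *witness* for $(\rho,R)$, where $R\subseteq V$, is a pair $(C,\tau)$ such that:

1. $C\in\mathcal F$ and the body of $C$ is disjoint from $R$;
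2. $\tau$ extends $\rho$ and leaves at most $b$ edges of $C$ monochromatic.

If there is a witness, $R$ is *avoidable* at $\rho$, and the *core* $H(\rho,R)$ is the intersection of the bodies of all witnesses. Otherwise $H(\rho,R)=\emptyset$.

Two further notions are needed. The *imbalance* of $H\subseteq V$ on $X$ is the number of its stems coloured 1 by $\rho$ minus the number coloured 0. The imbalance on $Y$ is defined likewise. Call $H$ *balanced* if both have absolute value at most $r^{0.9}$.

Next, fix an order on pairs $(C,\tau)$, and let $(C,\tau)$ be the first witness for $(\rho,R)$. A vertex is *suspect* for $(\rho,R)$ if it is an endpoint of a monochromatic edge of $C$, or lies in a component of $C$ that meets $R$. Call $(\rho,R,Z)$ *bad* if $R$ is avoidable at $\rho$ and one of the following holds:

- $R$ is not avoidable at $\rho^Z$;
- $Z$ contains a suspect for $(\rho^Z,R)$.

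From now on, $\rho$ is a uniform colouring with a $\delta$-random set of vertices changed to $*$. Put $q=Jp'$. For $0\le i\le K$, let $Q_i$ be a $(1-(1-q)^i)$-random subset of $V$.

**Lemma 2** *There are $\delta\le1/\sqrt r$ and $b=O(\sqrt r)$ with the following property. Let $0\le i\le K$, and let $\rho$, $Q_i$ and a $p'$-random $Z\subseteq V$ be independent. Then, with probability $1-o(1)$, the core $H(\rho,Q_i)$ is balanced and $(\rho,Q_i,Z)$ is not bad.*

**Proof:** Let $\Phi=|H(\rho,R)|$ if $R$ is avoidable, and $\Phi=6r$ otherwise. Starring a vertex or increasing $b$ only adds witnesses, so it cannot increase $\Phi$. Under such a change, the drop in $\Phi$ is at least the size of the symmetric difference of the two cores. If avoidability changes, the drop is at least $3r$.

Let $\Psi(\delta,b)$ be the sum over $i$ of $\mathbb E\Phi$ with $R=Q_i$. Then $0\le\Psi\le6r(K+1)$. Average over $\delta\in[0,1/\sqrt r]$ and $b\in\{0,D,\dots,\lfloor\sqrt r\rfloor D\}$. By Markov's inequality, some pair $(\delta,b)$ satisfies both
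$$-\partial\Psi/\partial\delta=O(r^{3/2}),\qquad\Psi(\delta,b)-\Psi(\delta,b+D)=O(r^{1/2}).\tag{3}$$
Fix this pair. Write $Q=Q_i$, $H=H(\rho,Q)$ and $H^u=H(\rho^u,Q)$.

By (F1), $-\partial\Psi/\partial\delta$ bounds the sum over $u$ of the expected drop in $\Phi$ from starring $u$. The maps $\rho$ and $\rho^u$ have the same distribution, and they become equal when $u$ is starred. Therefore
$$\sum_u\mathbb E|H\triangle H^u|=O(r^{3/2}),\tag{4}$$
$$\sum_u\Pr(Q\text{ is avoidable at exactly one of }\rho,\rho^u)=O(r^{1/2}).\tag{5}$$

Suppose $u\in H\setminus H^u$ and $Q$ is avoidable at $\rho^u$. Then $u$ lies outside the body of some witness for $(\rho^u,Q)$. Recolouring $u$ in this witness creates fewer than $D$ monochromatic edges. So $u$ leaves $H$ when $b$ is raised to $b+D$. By (3), (5) and symmetry,
$$\sum_u\Pr(u\in H\triangle H^u)=O(r^{1/2}).\tag{6}$$

*Balance.* Let $I$ be the imbalance of $H$ on $X$ under $\rho$, and $I^u$ that of $H^u$ under $\rho^u$. Let $\chi_u$ be $1$, $-1$ or $0$ according as $\rho(u)$ is $1$, $0$ or $*$. Replacing $\rho$ by $\rho^u$ negates $\chi_u$, so
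$$\mathbb EI^2=\sum_{u\in X\cap V}\mathbb E[\chi_u\mathbf 1_{u\in H}I]=\frac12\sum_{u\in X\cap V}\mathbb E\big[\chi_u(\mathbf 1_{u\in H}I-\mathbf 1_{u\in H^u}I^u)\big].$$
The expression in parentheses has absolute value at most
$$|H\triangle H^u|+2\cdot\mathbf 1_{u\in H}+3r\cdot\mathbf 1_{u\in H\triangle H^u}.$$
By (4) and (6), $\mathbb EI^2=O(r^{3/2})$. Hence $|I|\le r^{0.9}$ with probability $1-o(1)$. The same argument applies to $Y$.

*Badness.* Go through $V$ in order, exchanging colours at the members of $Z$. Before the step at $u$, the current partial colouring is distributed as $\rho$ and is independent of $Q$ and of whether $u\in Z$. By (5), avoidability changes along the way with probability $O(p'\sqrt r)=o(1)$.

Let $h=\lceil r/\sqrt{\log r}\,\rceil$. The probability that some $C\in\mathcal F$ has at least $h$ vertices in $Q$ is at most $2^r2^{3r}(Kq)^h=o(1)$. In a witness, every component meeting $Q$ has fewer than $D$ vertices. So with probability $1-o(1)$ there are at most $2b+Dh=o(r)$ suspects for $(\rho^Z,Q)$.

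Finally, $(\rho^Z,Q)$ is independent of $Z$, because $\rho^Z$ has the same distribution for every fixed $Z$. Since $p'=O(1/r)$, the set $Z$ contains a suspect with probability $o(1)$. □

### 4.4 Choosing a core

Any one vertex outside a core can be added to the avoided set. We need a core for which a whole random set of outside vertices can be added. Such a core resembles the kernel of a robust sunflower (Rossman, 2014). It is found by imposing random constraints, as in the pinning method of Montanari (2008).

Let $T_1,\dots,T_K$ be $q$-random subsets of $V$, independent of each other and of $\rho$. Let $E$ be the event that $\emptyset$ is avoidable at $\rho$. By §4.1,
$$\Pr(E\text{ fails})\le\eta_w+o(1).\tag{7}$$

On $E$, start from $R_0=\emptyset$. Obtain $R_i$ from $R_{i-1}$ by going through $T_i$ in a fixed order of $V$ and adding each vertex that is not in the current core. The current set stays avoidable, and its core only grows. Put $H_i=H(\rho,R_i)$. Outside $E$, put $R_i=H_i=\emptyset$.

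**Lemma 3** *Let $Z\subseteq V$ be an independent $p'$-random set. There is an $i<K$ such that:*

1. *$H_i$ is balanced with probability $1-o(1)$;*
2. *$(\rho,R_{i+1},Z)$ is bad with probability $o(1)$;*
3. *$\Pr(E\text{ holds and }T_{i+1}\setminus H_i\not\subseteq R_{i+1})\le3rq/K$.*

**Proof:** Realize $Q_j$ as $T_1\cup\dots\cup T_j$. Every refused vertex stays in the core. So on $E$, the equality $R_j=R$ implies $Q_j\setminus H(\rho,R)=R$. Since $H(\rho,R)$ is disjoint from $R$ and has size at most $3r$,
$$\Pr(R_j=R\mid\rho)\le(1-q)^{-3rK}\Pr(Q_j=R)\quad\text{on }E.$$
The factor is $O(1)$. Thus Lemma 2 gives parts 1 and 2 for every $i<K$.

For the event in part 3 to occur, some $v\in T_{i+1}\setminus H_i$ must be in the current core when its turn comes. That core is independent of whether $v\in T_{i+1}$, and it is contained in $H_{i+1}$. The probability is therefore at most $q\,\mathbb E|H_{i+1}\setminus H_i|$. These $K$ bounds sum to at most $3rq$, so one of them is at most $3rq/K$. □

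Fix this $i$, and write $H=H_i$.

### 4.5 Small clusters

We now return to the sample. Let $S$ be a $p'$-random subset of $P_\kappa$. Let $Z_1$ and $Z_2$ be independent $\delta$-random and $p'$-random subsets of $V$. Declare $Z_1\cup Z_2$ silent, and let $S^-$ be what remains of $S$. Since $\delta+p'\le2/\sqrt r$ for large $r$, Lemma 1 gives
$$\pi(p,0)\le\Pr(S^-\text{ covers}).\tag{8}$$

Let $\sigma(v)=1$ if $\kappa(v)\equiv\kappa(y)\pmod2$, and $\sigma(v)=0$ otherwise. Because $k$ is even, $\sigma$ is uniform on $V$. Let $\rho$ be its restriction to $V$ with $Z_1$ starred. Construct $H$ from $\rho$ and independent sets $T_1,\dots,T_i$. Put
$$W=\{v\in H\setminus Z_1:\kappa(v)=\kappa(y)\}.$$
The *cluster* $U$ is the set of vertices of $W$ joined to $x$ by a path of $S$ inside $W\cup\{x\}$.

**Lemma 4** *There is a constant $c_J$, depending only on $k,\lambda,J$, such that*
$$\Pr(E\text{ holds},\ |U|<J,\ S^-\text{ covers})\le c_J/K+o(1).$$

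**Proof:** Work on the event that $E$ holds and $|U|<J$. Let $N$ be the set of $S$-neighbours of $U\cup\{x\}$ in $V\setminus H$, and put
$$Z=U\cup(Z_2\setminus H).$$

Condition on $\kappa,Z_1,Z_2,T_1,\dots,T_i$ and $U$. The vertices of $V\setminus H$ then belong to $N$ independently, each with probability at most $Jp'=q$. Using further independent coins, enlarge $N$ to a set $T_{i+1}$ that is conditionally a $q$-random subset of $V$.

Next remove the conditioning on $U$. Let $U_0\subseteq H$ have fewer than $J$ elements. For $U=U_0$, the sample must contain a spanning tree of $U_0\cup\{x\}$, which has probability at most $J^J(p')^{|U_0|}$. A $p'$-random set meets $H$ in exactly $U_0$ with probability at least $(p')^{|U_0|}(1-p')^{3r}$.

So on our event, the joint distribution of $(\rho,T_1,\dots,T_{i+1},Z)$ is at most $J^J(1-p')^{-3r}$ times the independent distribution of Lemma 3. This factor and $3rq$ are bounded in terms of $k,\lambda,J$. Apart from an event of probability $c_J/K+o(1)$, we therefore have $N\subseteq R_{i+1}$, and $(\rho,R_{i+1},Z)$ is not bad. Let $(C,\tau)$ be the first witness for $(\rho^Z,R_{i+1})$. No vertex of $U$ is suspect.

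Discard two more events.

- The sample $S$ joins $y$ to $U\cup\{x\}$. This has probability at most $Jp'=o(1)$.
- The sample $S$ contains a monochromatic edge of $C$ with no endpoint in $U\cup\{x\}$. Determining $U$ and $(C,\tau)$ examines only sample edges at $U\cup\{x\}$, so this has probability at most $bp'=o(1)$.

We claim that $C$ and $S^-$ now share no edge. The colouring $\tau$ is 0 on $U\cup\{x\}$, and it equals $\sigma$ on every other vertex that is not silent. Suppose $uv\in C\cap S^-$. Then $\kappa(u)=\kappa(v)$, and neither endpoint is silent.

If neither endpoint lies in $U\cup\{x\}$, the edge is monochromatic. This case was discarded.

If both endpoints lie in $U\cup\{x\}$, the edge is again monochromatic. Then a vertex of $U$ is suspect, a contradiction.

Otherwise let $u\in U\cup\{x\}$ and $v\notin U\cup\{x\}$. We know that $v\ne y$. If $v$ were in $H$, it would be in $W$ and hence in $U$. Thus $v\in N\subseteq R_{i+1}$, and $v$ lies outside the body of $C$. It follows that $u\ne x$. So $u\in U$ lies in a component meeting $R_{i+1}$ and is suspect, again a contradiction.

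Hence $S^-$ does not cover. □

### 4.6 Both ends of the cell

It remains to estimate how often the clusters are large. Consider a branching process in which a stem has Poisson($\beta$) suffix children and a suffix has Poisson($\alpha$) stem children. Let $\xi_J(\alpha,\beta)$ be the probability that a stem has at least $J$ descendants. This function is continuous and nondecreasing in both arguments. As $J\to\infty$, it decreases to the survival probability $\xi(\alpha,\beta)$. For a suffix, the arguments are exchanged.

**Lemma 5** *If $\alpha+\beta\le2\mu$, then $\xi(\alpha,\beta)^2+\xi(\beta,\alpha)^2\le2\theta(\mu)^2$.*

**Proof:** Put $a=\xi(\alpha,\beta)$ and $a'=\xi(\beta,\alpha)$. Then $a=1-e^{-\beta a'}$ and $a'=1-e^{-\alpha a}$. Either both vanish or both lie in $(0,1)$. In the latter case let $z=\sqrt{(a^2+a'^2)/2}$. By the power mean inequality and $aa'\le z^2$,
$$\alpha+\beta=\sum_{j\ge1}\frac{a^{j+1}+a'^{\,j+1}}{j\,aa'}\ge2\sum_{j\ge1}\frac{z^{j-1}}j=\frac{-2\ln(1-z)}z.$$
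Thus $z\le1-e^{-\mu z}$, which gives $z\le\theta(\mu)$. □

**Proof of Theorem 2:** Repeat §4.5 with $1-\sigma$ in place of $\sigma$, exchanging the roles of $x$ and $y$ and of the two colours. This gives a core $\bar H$ with the same distribution as $H$, a set $\bar W$, and a cluster $\bar U$ of $y$. By (7), (8) and Lemma 4,
$$\pi(p,0)\le\Pr(|U|\ge J,\ |\bar U|\ge J)+2\eta_w+2c_J/K+o(1).\tag{9}$$

Put $\alpha=p'|H\cap X|/k$ and $\beta=p'|H\cap Y|/k$, and define $\bar\alpha,\bar\beta$ from $\bar H$ in the same way. By (2), $\alpha+\beta\le2\mu+o(1)$, where $\mu=\lambda D/(D-1)$.

When $H$ is balanced, at most $|H\cap X|/2+o(r)$ of its stems have colour 1. Given $\rho$ and $H$, each of these belongs to $W$ independently with probability $2/k$. The same holds for suffixes. By Chebyshev's inequality, with probability $1-o(1)$,
$$p'|W\cap X|\le\alpha+o(1),\qquad p'|W\cap Y|\le\beta+o(1).$$
The corresponding bounds hold for $\bar W$.

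Condition on everything except $S$, and suppose these bounds hold. A breadth-first exploration of $U$ is dominated by a branching process with binomial offspring. Whether it reaches $J$ descendants depends on at most $J$ offspring counts. Each count is within total variation distance $O(1/r)$ of a Poisson variable with the same mean. Hence
$$\Pr(|U|\ge J)\le\xi_J(\alpha,\beta)+o(1),\qquad\Pr(|\bar U|\ge J)\le\xi_J(\bar\beta,\bar\alpha)+o(1).$$

Each of these events is witnessed by a tree with $J$ edges. If the two trees share an edge, then $S$ contains a path from $x$ to $y$ of length at most $2J$ through $W\cup\bar W$. This has probability at most $\sum_{j=1}^{2J}(6r)^{j-1}(p')^j=O(1/r)$. By (F3), the first term of (9) is therefore at most
$$\mathbb E\big[\xi_J(\alpha,\beta)\,\xi_J(\bar\beta,\bar\alpha)\big]+o(1)\le\tfrac12\,\mathbb E\big[\xi_J(\alpha,\beta)^2+\xi_J(\beta,\alpha)^2\big]+o(1).$$
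Here we used that $(\bar\alpha,\bar\beta)$ is distributed as $(\alpha,\beta)$.

Let $m_J$ be the maximum of $\frac12(\xi_J(\alpha,\beta)^2+\xi_J(\beta,\alpha)^2)$ over $\alpha,\beta\ge0$ with $\alpha+\beta\le2\mu$. We have shown that
$$\pi(p,0)\le m_J+2\eta_w+2c_J/K+o(1).$$
For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. So Lemma 5 gives $\lim_Jm_J\le\theta(\mu)^2$.

Given $\varepsilon>0$, choose $D$ so that $\theta(\mu)^2\le\theta(\lambda)^2+\varepsilon$. Then choose $J$ so that $m_J\le\theta(\mu)^2+\varepsilon$, and $K$ so that $2c_J/K\le\varepsilon$. For all large $r$,
$$\pi(p,0)\le\theta(\lambda)^2+2\eta_w+4\varepsilon.$$
None of these choices depends on $n$, $f$ or $w$. Averaging over $w$ completes the proof. □

## 5 Other examples

The examples so far arrive at random. This section shows that choosing them carefully does not remove the difficulty. Call $w\in L$ *indispensable* if it has a feature that no other word of $L$ has. Every characteristic sample for $L$ contains all its indispensable words.

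### 5.1 Characteristic samples for paradigms

Analogy recovers any paradigm from a spanning forest, which has fewer than $2n$ words.

**Theorem 3** *Let $2\le s\le4^n$. Suppose $f$ has width at most $s$ and $\mathcal L_f$ contains every paradigm. Then some paradigm with $O(\log s)$ classes has no characteristic sample smaller than $n^2/(12\log s)$. Conversely, a tiling function of width at most $s$ gives every paradigm a characteristic sample of size at most $24n^2/\log s$.*

**Proof:** Put $r=\log s$ and fix $w=xy$. Every colouring $\tau$ fits some feature $C(\tau)$ of $w$. Let $\nu(C)$ be the probability that $C(\tau)=C$ for uniform $\tau$. By (1),
$$\mathbb E[\operatorname{rank}C(\tau)-1]\le\sum_C\nu(C)\log\frac1{\nu(C)}\le r.$$
So on average $x$ has at most $r$ neighbours other than $y$ in $C(\tau)$.

Let $k=2\lceil2r\rceil$, and choose $\kappa$ uniformly subject to $w\in P_\kappa$. Define $\sigma$ as in §4.5, and let $\tau$ be the colouring that agrees with it on $V$. Edges of $C(\tau)$ away from $x$ join different classes. Given $\tau$, each edge at $x$ other than $w$ lies in $P_\kappa$ with probability $2/k$. Hence $w$ is indispensable with probability at least $1-2r/k\ge1/2$.

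For unconditioned $\kappa$, the expected number of indispensable words is thus at least $n^2/(2k)\ge n^2/(12r)$.

For the converse, take $m=\lfloor(1+r)/2\rfloor$, so that $r/3\le m\le n$. A spanning forest of the paradigm in each tile forms a characteristic sample. Its size is at most $2m\lceil n/m\rceil^2\le24n^2/r$. □

### 5.2 Reversible languages over two letters

With longer words the gap becomes exponential. An automaton is *zero-reversible* if both it and its reverse are deterministic. The languages of these automata form the simplest function-distinguishable class (Fernau, 2003). The learner of Angluin (1982) identifies them from samples of size polynomial in the number of states.

For a $c\times\ell$ matrix $A$ over $\mathbb F_2$, let $L_A=\{w\in\{0,1\}^\ell:Aw=0\}$. Recording the position and the partial sum gives a zero-reversible automaton for $L_A$ with at most $(\ell+1)2^c$ states.

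**Theorem 4** *Suppose $\mathcal L_f$ contains every language $L_A$ of length $\ell\ge1$, and $|f(w)|\le s$ on $\{0,1\}^\ell$. Then one of these languages has a zero-reversible automaton with at most $4s(\ell+1)$ states, but no characteristic sample smaller than $(2^\ell-1)/(8s)$.*

**Proof:** Fix $w\ne0$, and identify each feature of $w$ with the set $C$ of length-$\ell$ strings that have it. For each linear form $g$ with $g(w)=1$, the kernel of $g$ belongs to $\mathcal L_f$ and omits $w$. So $g$ is identically 1 on some feature $C$ of $w$.

A set $C$ that serves for some $g$ and spans dimension $d$ serves for a fraction $2^{1-d}$ of these forms. It also has at most $2^{d-1}$ elements. Since at most $s$ sets serve for all the forms, one of them has $|C|\le2^{d-1}\le s$. It does not contain $0$.

Choose $c$ with $2s\le2^c<4s$, and choose $A$ uniformly. Given $Aw=0$, each other member of $C$ lies in $L_A$ with probability $2^{-c}$. So $w$ is indispensable with conditional probability at least $1/2$. The expected number of indispensable words is at least $(2^\ell-1)2^{-c-1}\ge(2^\ell-1)/(8s)$. □

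In particular, if a polynomial-time $f$ expresses all the languages $L_A$, it needs exponentially many examples for some automata of polynomial size.

## 6 Conclusion and open questions

For random paradigms with a fixed even number of classes, the best string extension learner of width $s$ that expresses all two-class paradigms is asymptotically no better than analogy on $\log s$ morphemes at a time. Generalization begins at $2n^2/\log s$ examples, provided $s\to\infty$ and $\log s=o(n)$. When the number of classes is unrestricted, a teacher needs the same order of examples in the worst case.

For linguistics, these results support Heinz's conjecture under one formalization, in which class membership is arbitrary and must be learned. They do not apply when classes can be predicted from the shapes of morphemes. It would be useful to know how much predictability removes the obstacle.

For theoretical computer science, the curve for an odd number of classes remains open. The proof of Theorem 2 divides the classes into two equal halves, and we do not know whether tiling is optimal when this is impossible. The best constant in Theorem 3 is also unknown.

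For computational linguistics, the natural next case is a skewed distribution of word frequencies. There a function might gain by placing the most frequent morphemes in every tile.
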